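\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\tx}{\tilde x}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{\Large\bf Ising Models with Covariates Can Be Learned\\ at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the graph of an Ising model takes, in the worst case, a number of observations exponential in the interaction strength $\beta$. However, simulations of Ising models with covariates show no such deterioration. We prove that covariates remove the barrier. Take any sparse Ising model with covariates, and add to its main effects random coefficients of relative size $\sigma$ on logarithmically many covariates shared by all nodes. Then regularized logistic regressions recover the graph, and the covariates acting on each edge, from polylogarithmically many observations, uniformly in $\beta$. This includes $\beta=\infty$, where each subject contributes only a ground state. No condition on incoherence, Fisher information or correlation decay is needed, and the covariates may be binary. The usual factor $e^{O(\beta)}$ becomes $e^{O(\min(\beta,\sigma^{-2}))}$. We show that this exponent has the optimal order, and that the number of covariates is nearly optimal. In fixed dimension we find an exact threshold: generic models of maximum degree $d$ can be estimated uniformly in $\beta$ if and only if there are at least $2d+1$ continuous covariates.
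\end{abstract}

\section{Introduction}

The Ising model is the standard description of conditional dependence among $q$ binary variables. Ravikumar et al.\ (2010) showed that its graph can be recovered by one $\ell_1$-regularized logistic regression per node, under conditions on the Fisher information. Later work removed these conditions (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019). If the coefficients at each node have total magnitude at most $\beta$, then $e^{O(\beta)}\log q$ observations suffice to find all edges of a given minimum strength. The exponential factor cannot be avoided (Santhanam and Wainwright, 2012). When $\beta$ is large, that is, at low temperature, groups of variables freeze together and the data stop showing which of them interact. Better bounds hold for random interactions (Gaitonde and Mossel, 2024; Chandrasekaran and Klivans, 2024), but these also diverge with $\beta$.

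Cheng, Levina, Wang and Zhu (2012) let every coefficient of the model be a linear function of $p$ covariates, in order to learn which covariates affect which edges. They proved selection consistency assuming incoherence and a lower bound on the eigenvalues of the nodewise information matrices. Related regression models have been studied by Zhang and Li (2023) for Gaussian data and by Roach et al.\ (2025) for discrete data. With continuous covariates the information matrices of Cheng et al.\ vanish as $\beta\to\infty$, so their guarantee is lost for strong signals. Their simulations tell a different story. As the nonzero coefficients grow from $0.5$ to $16$, selection from $200$ observations improves and then levels off.

There are other hints that covariates help. Jiang et al.\ (2019) found that fields designed by an experimenter keep the Fisher information from collapsing in a two-spin model, in a chain and in numerical examples, and left formal bounds to future work. In a single logistic regression with Gaussian design, the direction of the coefficient vector gets easier to estimate as its length grows (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). In small discrete games, a separate regressor of large support for each player identifies the payoffs (Tamer, 2003). In the related problem of inverse optimal transport, the sparse recovery bound of Andrade et al.\ (2024) is exponential in the signal, while Peyr\'e et al.\ (2026) recover a bilinear cost at zero temperature under conditions on the transport map.

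None of these arguments applies to a large Ising model with few covariates. The regressors for one node include all the other nodes. The usual analysis needs each of them to stay random given the rest, but at $\beta=\infty$ they are deterministic functions of the covariates. When $p$ is much smaller than $q$, changing a covariate changes the field at every node and may rearrange the whole configuration.

Here we show that a logarithmic number of shared covariates is nevertheless enough. We use smoothed analysis (Spielman and Teng, 2004): the graph, the interactions and their dependence on the covariates are arbitrary, and only the main effects have a random component. If this component has relative size $\sigma$, the model is no harder to learn than an ordinary Ising model with $\beta$ of order $\sigma^{-2}$. To our knowledge, this is the first high-dimensional guarantee for recovering an arbitrary sparse Ising graph from independent observational samples that does not deteriorate as the temperature goes to zero.

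Section~\ref{sec:model} sets out the model and the estimators. Section~\ref{sec:asymp} states the main theorem. Section~\ref{sec:limits} gives lower bounds and the threshold $2d+1$, and Section~\ref{sec:discuss} discusses what remains open. The proofs are in the appendices.

\section{Conditional Ising model with strong signals}\label{sec:model}

\subsection{Model set-up}

We observe i.i.d.\ pairs $(x^i,y^i)$, $i=1,\dots,n$, with $x^i\in\R^p$, $y^i\in\{0,1\}^q$ and $q\ge2$. Write $\tx=(1,x^T)^T$, with coordinates numbered $0,\dots,p$, and put $a(x)=a^T\tx$ for $a\in\R^{p+1}$. Given vectors $\theta_{jk}=\theta_{kj}\in\R^{p+1}$, the model is
\begin{equation}\label{model}
P(y\mid x)\propto e^{\beta H(x,y)},\qquad
H(x,y)=\sum_j\theta_{jj}(x)y_j+\sum_{j<k}\theta_{jk}(x)y_jy_k .
\end{equation}
This is the model of Cheng et al.\ (2012), with the overall signal size $\beta\in[1,\infty]$ factored out. For $\beta=\infty$, $y$ is uniform on the maximizers of $H(x,\cdot)$, called ground states. We call $\theta_{jj}$ a main effect. The graph has an edge between $j\ne k$ when $\theta_{jk}\ne0$.

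Let $\theta_j=(\theta_{j1},\dots,\theta_{jq})$. For $v=(v_1,\dots,v_q)\in\R^{(p+1)q}$ define
\[
\eta_j(v)=v_j(x)+\sum_{k\ne j}v_k(x)y_k .
\]
Then $P(y_j=1\mid x,y_{\setminus j})=\expit\{\beta\eta_j(\theta_j)\}$, where $\expit(z)=1/(1+e^{-z})$.

\subsection{Fitting the model}

We fit separate logistic regressions at a working signal size $b\le\beta$, which stops growing once $\beta$ is large. The loss for node $j$ and the constraint set are
\[
\ell_j(v)=\frac1n\sum_{i=1}^n\log\Big(1+e^{-b(2y_j^i-1)\eta_j^i(v)}\Big),\qquad
\K=\Big\{v:\sum_k\|v_k\|_2\le3,\ \|v\|_1\le3\sqrt s\Big\},
\]
where $s$ is a sparsity parameter.

\subsubsection*{Selecting edges}
We declare an edge between $j$ and $k$ if dropping $y_k$ from the regression increases the loss by more than a threshold $\gamma$, that is, if
\[
D_{jk}=\min_{v\in\K,\ v_k=0}\ell_j(v)-\min_{v\in\K}\ell_j(v)>\gamma .
\]

\subsubsection*{Selecting covariates}
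When each edge depends on few covariates, we also bound the interactions entrywise and compute
\[
\hat\theta_j\in\arg\min_{v\in\K_j}\ell_j(v),\qquad
\K_j=\Big\{v\in\K:\sum_{k\ne j}\|v_k\|_1\le1\Big\}.
\]
Altogether there are $O(q^2)$ convex programs in $(p+1)q$ variables, and none involves the partition function.

\section{Asymptotics: model selection at every temperature}\label{sec:asymp}

We make one assumption on the covariates and one on the coefficients.

\begin{description}
\item[A1] The covariates have mean zero and unit variance. For a constant $M\ge1$, the eigenvalues of $\Sigma=\E\tx\tx^T$ lie in $[1/M,M]$, $\E e^{\lambda x_l}\le e^{M\lambda^2/2}$ for all $l$ and $\lambda$, and $\Var(x^TAx)\le M\|A\|_F^2$ for every matrix $A$.

\item[A2] There is a fixed symmetric array $\bar\theta$, with $\sum_k\|\bar\theta_{jk}\|_2\le1$ and $\|\bar\theta_j\|_1\le\sqrt s$ for all $j$, such that
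\[
\theta_{jk}=\bar\theta_{jk}\quad(j\ne k),\qquad\theta_{jj}=\bar\theta_{jj}+\sigma g_j .
\]
Here $\sigma\in(0,1]$. Coordinates $1,\dots,r$ of the vectors $g_j$ are i.i.d.\ $N(0,1/r)$, independent of the covariates, and their other coordinates are zero. We take $r\le\min(s,p)$.
\end{description}

Assumption A1 holds for independent standardized sub-Gaussian covariates, including binary and ordinal ones, and for well-conditioned linear transformations of them. In A2, the first bound only fixes the meaning of $\beta$. The second holds whenever $\bar\theta_j$ has at most $s$ nonzero entries. The $g_j$ are drawn once and are common to all subjects. The estimators know neither the $g_j$ nor which $r$ covariates they involve.

Define the effective signal size
\[
\beta_*=\min(\beta,\sigma^{-2}).
\]

\begin{theorem}\label{thm:main}
Assume A1 and A2. There is a constant $C_1$, depending only on $M$, with the following property. Let $\beta\in[1,\infty]$ and $\varepsilon\in(0,1]$, and set
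\[
\kappa=e^{-C_1\beta_*},\quad b_0=\frac1{16\kappa^3\varepsilon},\quad b=\min(\beta,b_0),\quad
\gamma=\begin{cases}b_0^{-3},&\beta\le b_0,\\ 4/(\sigma b_0),&\beta>b_0.\end{cases}
\]
Suppose that
\begin{equation}\label{cond}
r\ge K\log(pq),\qquad n\ge Ks\log(pq),\qquad\text{where } K=\varepsilon^{-10}e^{26C_1\beta_*}.
\end{equation}
Then with probability at least $1-1/(pq)$ over $g_1,\dots,g_q$ and the data, the following hold for all $j\ne k$.
\begin{enumerate}
\item Graph recovery: $D_{jk}\le\gamma$ if $\theta_{jk}=0$, and $D_{jk}>\gamma$ if $\|\theta_{jk}\|_2\ge\varepsilon$.
\item $\ell_2$ consistency up to scale: if $\sum_{l\ne j}\|\theta_{jl}\|_1\le1$, there is $c_j\ge\kappa$, not depending on $k$, such that $\|\hat\theta_{jk}-c_j\theta_{jk}\|_2\le\kappa\varepsilon/4$.
\item Sign consistency: under the same condition, thresholding $\hat\theta_{jk}$ at $\kappa\varepsilon/2$ selects no zero entry of $\theta_{jk}$, and selects every entry of magnitude at least $\varepsilon$ with the correct sign.
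\end{enumerate}
\end{theorem}

Since $\beta_*\le\sigma^{-2}$, the requirements \eqref{cond} are bounded uniformly in $\beta$. For $\beta>b_0$ the procedure itself does not depend on $\beta$. If $\sigma$ and $\varepsilon$ are fixed and $s$ is of the order of $r\approx K\log(pq)$, then $O(\log^2(pq))$ observations suffice. The degree does not appear in the bounds, and frustration and long-range order are allowed.

On the original scale, the random main effects have standard deviation about $\beta\sigma$. They therefore reduce the order of the exponent as soon as they are much larger than $\sqrt\beta$, while they are still far weaker than the interactions.

Part 1 allows edges that depend on all covariates. For example, take a graph of maximum degree $d$ and draw all its coefficients independently from one centered normal distribution. This is the Gaussian analogue of the simulation design of Cheng et al.\ (2012). Conditionally on the interactions and intercepts, A2 holds with high probability with $r=p$, $s=p+1$ and $\sigma=1/(2d+2)$, and every edge has $\|\theta_{jk}\|_2\ge\sigma/2$. Hence the graph is recovered with $K=e^{O(d^2)}$, however large the variance of the coefficients.

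The proof has two main ideas. First, for any two nodes $j,k$, the four conditional laws of the remaining nodes given $(y_j,y_k)$ share a common part of average mass $e^{-O(\sigma^{-2})}$ at every temperature. Second, this common part does not involve $g_j$ or $g_k$. However irregularly it depends on $x$, the fields $g_j(x)$ and $g_k(x)$ then act on it like fresh noise, and linear functions of $x$ have nearly linear regressions on them. This reduces the problem to two spins with freely varying fields.

\section{Limits of performance}\label{sec:limits}

\subsection{Effect of signal size}

The dependence on $\beta$ and $\sigma$ in Theorem~\ref{thm:main} is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:signal}
Let $x\sim N(0,I_p)$, $q\ge3$ and $\varepsilon\le1/16$. For any $r$, there are two arrays $\bar\theta$ satisfying A2, with different graphs and all edges of norm at least $\varepsilon$, such that the following holds. If $n\le e^{\beta_*/2048}/12$, every estimator of the graph errs with probability at least $1/4$ under one of them.
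\end{theorem}

\subsection{Effect of the number of covariates}

\begin{theorem}\label{thm:number}
Let $x\sim N(0,I_p)$, $\beta=\infty$ and $q$ even. Consider the arrays $\bar\theta$ with a constant interaction $\varepsilon\in(0,1]$ on the edges of a perfect matching and no other terms, perturbed as in A2. If $q>2(6n+1)^{2r}$, every estimator of the graph errs with probability at least $1/2$ for some matching.
\end{theorem}

Thus a sample size polylogarithmic in $q$ requires $r$ of order at least $\log q/\log\log q$.

When $p$ and $q$ are fixed, we can say exactly how many covariates are needed. For a graph $G$, let $\Theta(G)$ be the linear space of symmetric arrays with $\theta_{jk}=0$ whenever $j\ne k$ are not adjacent. Ground states carry no information about scale, so we measure error by
\[
\mathrm{dist}(v,\theta)=\max_j\big\|v_j/\|v_j\|_2-\theta_j/\|\theta_j\|_2\big\|_2 ,
\]
where $v_j=(v_{j1},\dots,v_{jq})$ is the $j$th row of the array $v$.

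\begin{theorem}\label{thm:threshold}
Let $d\ge1$ and $q\ge2d$, and let $x$ have a positive density on $\R^p$.
\begin{enumerate}
\item If $p\ge2d+1$, there is an estimator $\tilde\theta$ such that, for every graph $G$ of maximum degree at most $d$, almost every $\theta\in\Theta(G)$ and every $\varepsilon>0$,
\[
\lim_{n\to\infty}\ \sup_{1\le\beta\le\infty}P\{\mathrm{dist}(\tilde\theta,\theta)>\varepsilon\}=0 .
\]
\item If $p\le2d$, there is no such estimator. In fact, for some $G$ of maximum degree $d$ containing the edge $(1,2)$, there is a nonempty open set in $\Theta(G)$ within which changing $\theta_{12}$ changes the law of $(x,y)$ by at most $2^qe^{-\beta/2}$ in total variation.
\end{enumerate}
\end{theorem}

The estimator in part 1 is a joint version of the maximum score estimator of Manski (1975). We do not claim that it can be computed efficiently.

\section{Summary and Discussion}\label{sec:discuss}

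We have shown that the low-temperature barrier in Ising model selection disappears when a few covariates have generic main effects. The difficulty is then governed by the ratio of the interactions to those effects, and convex nodewise regressions attain the optimal order of the exponent.

The results also bear on the question, raised by Cheng et al.\ (2012), of separate versus joint fitting. Let $j$ be a leaf with neighbor $k$. The pairs $(\theta_{jj},\theta_{jk})$ and $(\theta_{jj},\theta_{jj}+2\theta_{jk})$ give log-odds of the same sign, so at $\beta=\infty$ the regression at $j$ alone is not identified, even up to scale. Theorem~\ref{thm:threshold} removes this ambiguity through the symmetry $\theta_{jk}=\theta_{kj}$. Theorem~\ref{thm:main} removes it through the entrywise bound, which keeps a widely spread main effect out of the interactions.

There are several limitations. The constants are far too large to give numerical guidance at the sizes used in the simulations that motivated this work. The tuning uses $\sigma$, and also $\beta$ when $\beta\le b_0$. We do not know whether $r$, like $n$, must be exponential in $\beta_*$, and the power of $\varepsilon$ is surely not optimal. It would also be useful to replace the randomness in A2 by a deterministic condition that can be checked.

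\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Andrade, F., Peyr\'e, G. and Poon, C. (2024). Sparsistency for inverse optimal transport. arXiv:2310.05461.
\item Arguin, L.-P. and Damron, M. (2014). On the number of ground states of the Edwards--Anderson spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 28--62.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. \emph{STOC}.
\item Chandrasekaran, G. and Klivans, A. (2024). Learning the Sherrington--Kirkpatrick model even at low temperature. arXiv:2411.11174.
\item Cheng, J., Levina, E., Wang, P. and Zhu, J. (2012). Sparse Ising models with covariates. arXiv:1209.6342.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.
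\item Gaitonde, J. and Mossel, E. (2024). A unified approach to learning Ising models: beyond independence and bounded width. \emph{STOC}.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.} 21, 867--889.
\item Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. \emph{COLT}.
\item Jiang, J., Sivak, D. A. and Thomson, M. (2019). Active learning of spin network models. arXiv:1903.10474.
\item Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{FOCS}.
\item Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. \emph{Sankhya A}.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. \emph{Ann. Statist.} 41, 464--483.
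\item Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{J. Econometrics} 3, 205--228.
\item Peyr\'e, G., Poon, C. and Tron, O. (2026). Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670.
\item Ravikumar, P., Wainwright, M. J. and Lafferty, J. D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.} 38, 1287--1319.
\item Roach, L., Li, Q., Wang, N. and Gao, X. (2025). High-dimensional covariate-dependent discrete graphical models and dynamic Ising models. arXiv:2511.14123.
\item Santhanam, N. P. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory} 58, 4117--4134.
\item Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. \emph{J. ACM} 51, 385--463.
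\item Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. \emph{Rev. Econ. Stud.} 70, 147--165.
\item Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NeurIPS}.
\item Wu, S., Sanghavi, S. and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}.
\item Zhang, J. and Li, Y. (2023). High-dimensional Gaussian graphical regression models with covariates. \emph{J. Amer. Statist. Assoc.} 118, 2088--2100.
\end{list}}

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

Below, $C$ denotes constants that depend only on $M$. They do not depend on $C_1$, which is chosen last and large. Put
\[
\tau=\kappa^2\varepsilon,\qquad t=(\kappa\tau)^{-2}\log(pq).
\]
Then $b_0=1/(16\kappa\tau)$, $b_0\tau\ge1$, $b_0\ge\beta_*$, and \eqref{cond} gives
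\begin{equation}\label{tr}
\sqrt{t/r}\le\kappa^2\tau^4 .
\end{equation}
We may assume $\beta<\infty$. Indeed, for large $\beta$ neither the procedure nor the conclusions involve $\beta$, and the joint law of $g=(g_1,\dots,g_q)$ and the data converges in total variation as $\beta\to\infty$.

Unless stated otherwise, $\E$ is taken with $g$ fixed. Let $\KL$ be the Kullback--Leibler divergence between Bernoulli laws, and define the excess risk
\[
\Ex_j(v)=\E\,\KL\big(\expit\{\beta\eta_j(\theta_j)\},\ \expit\{b\eta_j(v)\}\big)\ge0 .
\]
It differs from $\E\ell_j(v)$ by a constant. The theorem follows from a population statement and a sampling statement.

\begin{proposition}\label{prop:pop}
With probability at least $1-1/(2pq)$ over $g$, the following hold for all $j$. We have $\theta_j\in\K$ and $\Ex_j(\theta_j)\le\gamma-b_0^{-3}$. Moreover, every $v\in\K$ with $\Ex_j(v)\le2\gamma$ satisfies:
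\begin{enumerate}
\item[(a)] if $k\ne j$ and $v_k=0$, then $\|\theta_{jk}\|_2<\varepsilon$;
\item[(b)] if $v,\theta_j\in\K_j$, there is $c_j\ge\kappa$ with $\|v_k-c_j\theta_{jk}\|_2\le\kappa\varepsilon/4$ for all $k\ne j$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:sample}
For every $g$, with probability at least $1-1/(2pq)$,
\[
\max_j\sup_{v\in\K}|\ell_j(v)-\E\ell_j(v)|\le b_0^{-3}/4 .
\]
\end{proposition}

We prepare for Proposition~\ref{prop:pop} with some notation and four lemmas. By Gaussian tail bounds, with probability at least $1-Cpq\,e^{-t}$,
\begin{equation}\label{good}
\|g_j\|_2\le2,\qquad\|\Sigma g_j\|_\infty\le C\sqrt{t/r}\qquad\text{for all }j .
\end{equation}
On this event $\theta_j\in\K$.

Fix $j\ne k$, and let $W(x)=\sum_l|\bar\theta_{jl}(x)|+\sum_l|\bar\theta_{kl}(x)|$, so that $\E W\le2\sqrt M$. For a unit vector $a\in\R^{p+1}$, A1 gives $\E a(x)^2\in[1/M,M]$ and $\E a(x)^4\le C$. By the Paley--Zygmund inequality, $P(|a(x)|\ge c_0)\ge8c_0$ for some $c_0=c_0(M)\in(0,1)$. Put $L=4\sqrt M/c_0$. By Markov's inequality, for one choice of sign the set
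\[
S_a=\{x:\ c_0\le\pm a(x)\le L,\ W(x)\le L\}
\]
has probability at least $3c_0$. We fix that sign. The set $S_a$ does not depend on $g$.

Write $w=(y_l)_{l\ne j,k}$ and define
\[
\nu(w\mid x)=\min_{y_j,y_k\in\{0,1\}}P(w\mid x,y_j,y_k),\qquad
m(\chi)=\E\Big[\chi(x)\sum_w\nu(w\mid x)\Big].
\]
Then $\nu(w\mid x)\le P(w\mid x)$, and \emph{$\nu$ does not depend on $g_j$ or $g_k$}. We use the two weights $\chi=1_{S_a}$ and $\chi=1_{S_a}|a(x)|/L$, both with values in $[0,1]$.

The first lemma rests on the fact that moving the fields toward a configuration makes it more likely. Monotonicity of this kind is a familiar tool for ground states; see Arguin and Damron (2014).

\begin{lemma}[Mass of the common part]\label{lem:mass}
There is $\delta=e^{-C/\sigma^2}$ such that, for each unit vector $a$ and $r\ge1/\delta$, with probability at least $1-e^{-\delta r}$ over $g$ both weights satisfy $m(\chi)\ge\delta$.
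\end{lemma}

\begin{proof}
Fix $x\in S_a$. Let $\mu_f$ be the Ising law of $w$ with signal size $\beta$, interactions $\theta_{ll'}(x)$ and fields $f=(f_l)_{l\ne j,k}$. The derivative $\partial\log\mu_f(w)/\partial f_l=\beta\{w_l-\mu_f(w_l=1)\}$ has the sign of $2w_l-1$. Conditioning on $(y_j,y_k)$ shifts the field $f_l=\theta_{ll}(x)$ by at most $\Delta_l=|\theta_{jl}(x)|+|\theta_{kl}(x)|$, and $\sum_l\Delta_l\le L$. Hence
\[
\nu(w\mid x)\ge\mu_{f-\Delta(w)}(w),\qquad \Delta(w)_l=(2w_l-1)\Delta_l .
\]
Suppose that $f=f^0+\sigma\omega\zeta$, where $f^0$ is fixed, $\omega\ge1/2$ and $\zeta$ is standard normal. A Gaussian change of variables for each $w$, followed by Jensen's inequality, gives
\begin{align}
\E_\zeta\sum_w\nu(w\mid x)
&\ge\E_\zeta\sum_w\mu_f(w)\exp\Big(-\frac{\zeta^T\Delta(w)}{\sigma\omega}-\frac{\|\Delta\|_2^2}{2\sigma^2\omega^2}\Big)\notag\\
&\ge\E_\zeta\exp\Big(-\frac2\sigma\sum_l\Delta_l|\zeta_l|-\frac{2L^2}{\sigma^2}\Big)\ge e^{-4L^2/\sigma^2}.\label{shift}
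\end{align}

We now transfer this bound to a single draw of $g$. Let $N=\lfloor c_0r/(4M)\rfloor$, take independent copies $x^1,\dots,x^N$ of $x$, and put $z^i=(x^i_1,\dots,x^i_r)/\sqrt r$. Let $\mathcal F_i$ be generated by $x^{i'}$ and $g_l(x^{i'})$ for $i'\le i$ and $l\ne j,k$. Given $\mathcal F_{i-1}$ and $x^i$, the variables $g_l(x^i)$ are independent normals with variance
\[
\omega_i^2=\|z^i\|_2^2-\|\Pi_iz^i\|_2^2 ,
\]
where $\Pi_i$ projects on the span of $z^1,\dots,z^{i-1}$. Given $\mathcal F_{i-1}$, A1 and the Markov and Chebyshev inequalities give
\[
P(\|\Pi_iz^i\|_2^2>1/4)\le4MN/r\le c_0,\qquad P(\|z^i\|_2^2<1/2)\le4M/r\le c_0 .
\]
So with conditional probability at least $c_0$ we have $x^i\in S_a$ and $\omega_i\ge1/2$.

The variable $F_i=1_{S_a}(x^i)\sum_w\nu(w\mid x^i)$ lies in $[0,1]$ and is $\mathcal F_i$-measurable. By \eqref{shift}, its mean given $\mathcal F_{i-1}$ is at least $\delta_0=c_0e^{-4L^2/\sigma^2}$. Using Jensen's inequality given $g$, and then $e^{-F_i}\le1-F_i/2$,
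\[
\E_g\,e^{-Nm(1_{S_a})}\le\E_{g,x^1,\dots,x^N}\,e^{-\sum_iF_i}\le e^{-N\delta_0/2}.
\]
Thus $m(1_{S_a})\ge\delta_0/4$ except with probability $e^{-N\delta_0/4}$. The second weight is at least $c_0/L$ times the first.
\end{proof}

The next lemma is a version of the near-normality and near-linearity of random projections (Diaconis and Freedman, 1984; Hall and Li, 1993; Leeb, 2013). We need exponential probability bounds and test functions with arbitrary dependence on $x$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $U$ have one or two independent columns, each distributed as $g_1$. Let $\zeta$ be standard normal of the same dimension as $U^T\tx$, independent of $x$. Let $h(x,\zeta)$ be a fixed measurable function, twice continuously differentiable in $\zeta$, such that $h$ and its first two derivatives in $\zeta$ are bounded by $B$. Then with probability at least $1-e^{-t}$ over $U$,
\[
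\big\|\E[\tx\,h(x,U^T\tx)]-\E[(\tx+\Sigma U\zeta)\,h(x,\zeta)]\big\|_2\le CB\sqrt{t/r}.
\]
In particular, by coordinate $0$, $|\E h(x,U^T\tx)-\E h(x,\zeta)|\le CB\sqrt{t/r}$.
\end{lemma}

\begin{proof}
We use two standard facts about a function $f$ of independent $N(0,1/r)$ variables (Boucheron et al., 2013, Theorems 3.20 and 5.6). First, $\Var f\le\E\|\nabla f\|_2^2/r$. Second, if $f$ is $1$-Lipschitz then $P(f>\E f+\sqrt{2t/r})\le e^{-t}$.

Let $x_I=(x_1,\dots,x_r)^T$ and $\lambda=\E\nabla_\zeta h(x,\zeta)=\E[\zeta h(x,\zeta)]$. The vector to be bounded is
\[
V(U)=\E[\tx\,h(x,U^T\tx)]-\E[\tx\,h(x,\zeta)]-\Sigma U\lambda .
\]
Its Jacobian with respect to the random entries of column $l$ is
\[
J_l=\E\big[\tx x_I^T\{\partial_lh(x,U^T\tx)-\lambda_l\}\big],
\]
which has operator norm at most $2MB$. So $V$ is $CB$-Lipschitz.

Given $x$, the vector $U^T\tx$ has the law of $\omega\zeta$ with $\omega=\|x_I\|_2/\sqrt r$. By A1, $\E(\omega-1)^2\le\E(\omega^2-1)^2\le M/r$. Also $\|\E[\tx f]\|_2^2\le M\E f^2$ for any $f$. Therefore $\|\E_UV\|_2\le CB/\sqrt r$.

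The same two arguments show that $\lambda_l(U)=\E\,\partial_lh(x,U^T\tx)$ is $CB$-Lipschitz and has mean within $CB/\sqrt r$ of $\lambda_l$. Hence $\E_U\{\lambda_l(U)-\lambda_l\}^2\le CB^2/r$. Now write
\[
J_l=\mathrm{Cov}\big(\tx x_I^T,\ \partial_lh(x,U^T\tx)\big)+\{\lambda_l(U)-\lambda_l\}\,\E\tx x_I^T .
\]
By A1, $\Var(\tx^TAx_I)\le C\|A\|_F^2$ for all $A$, so the first term has Frobenius norm at most $CB$. Since $\|\E\tx x_I^T\|_F^2\le M^2r$, we get $\E_U\|J_l\|_F^2\le CB^2$.

The variance inequality, applied to each coordinate of $V$, gives $\E_U\|V-\E_UV\|_2^2\le CB^2/r$. So $\E_U\|V\|_2\le CB/\sqrt r$, and concentration of $\|V\|_2$ finishes the proof.
\end{proof}

\begin{lemma}[Small risk gives a margin]\label{lem:margin}
If $\Ex_j(v)\le2\gamma$, then, with $\eta=\eta_j(\theta_j)$,
\[
\E\Big[1\{|\eta|\ge\tau\}\,\big(1-2b_0\sgn(\eta)\,\eta_j(v)\big)_+\Big]\le\frac{192}{\sigma b_0}.
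\]
\end{lemma}

\begin{proof}
Let $\mu=\min(1,\beta\tau)/2$, and suppose $\eta\ge\tau$; the other sign is symmetric. The function $z\mapsto\KL(\expit(\beta\eta),\expit z)$ is nonnegative. For $z\le\mu$ its derivative is at most $\expit(\mu)-\expit(2\mu)\le-\mu/6$. It is therefore at least $(\mu/6)(\mu-z)_+$.

Take $z=b\eta_j(v)$ and note that $\mu/b\ge1/(2b_0)$. The expectation in the lemma is then at most $12b_0\Ex_j(v)/(\mu b)$. If $\beta>b_0$, then $\mu b=b_0/2$ and this is at most $48\gamma=192/(\sigma b_0)$. If $\beta\le b_0$, then $\mu b\ge1/(2b_0)$ and it is at most $48b_0^2\gamma=48/b_0$.
\end{proof}

For a weight $\chi$, let $\av{\cdot}_\chi$ denote expectation of a function of $(x,w)$ under the probability measure $\chi(x)\nu(w\mid x)P(dx)/m(\chi)$. For $v\in\K$ put
\[
z_w=v_j+\sum_{l\ne j,k}w_lv_l,\qquad c(w)=z_w^T\Sigma g_j/\sigma,\qquad c'(w)=z_w^T\Sigma g_k/\sigma .
\]
Under \eqref{good}, $|c(w)|\le6M/\sigma$.

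\begin{lemma}[Reduction to two spins]\label{lem:local}
Suppose $\beta>\sigma^{-2}$, and fix a unit vector $a$. With probability at least $1-Cpq\,e^{-t}$ over $g$, the following holds for both weights. We have $m(\chi)\ge\delta$, and every $v\in\K$ with $\Ex_j(v)\le2\gamma$ and $\|v_k\|_1\le1$ satisfies
\[
\av{c(w)}_\chi\ge2\kappa,\qquad\big|\av{v_k(x)-c(w)\theta_{jk}(x)}_\chi\big|\le C\tau/\sigma .
\]
\end{lemma}

\begin{proof}
Here $\kappa=e^{-C_1/\sigma^2}$, so $\delta r\ge t$. We work on \eqref{good} and the event of Lemma~\ref{lem:mass}. Let
\[
u_j(x,w)=\bar\theta_{jj}(x)+\sum_{l\ne j,k}w_l\theta_{jl}(x),
\]
and define $u_k$ likewise.

\emph{Test functions.} Let $\psi$ be a fixed smooth even density supported in $[-1,1]$, and let $\varphi$ be the standard normal density on $\R^2$. For each of the six choices
\[
\eta^\circ=\pm2\tau,\qquad(i,u^\circ)\in\{(0,-L-1),\ (0,-L-2),\ (1,L+1)\},
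\]
define
\[
T(x,w,\zeta)=\frac{\chi(x)\nu(w\mid x)}{\varphi(\zeta)}\,\frac{\sigma^2}{\tau}\,
\psi\Big(\frac{u_j+i\theta_{jk}(x)+\sigma\zeta_1-\eta^\circ}{\tau}\Big)\,\psi(u_k+\sigma\zeta_2-u^\circ).
\]
On the support of $T$ we have $W(x)\le L$, and so $\|\zeta\|_1\le C/\sigma$. Hence, for some $A=e^{C/\sigma^2}$, we have $0\le T\le A\nu/\tau$, and the first two derivatives of $T$ in $\zeta$ are bounded by $A\nu/\tau^3$. Write $T^g=T(x,w,(g_j(x),g_k(x)))$.

\emph{Using the margin.} Suppose $T^g>0$. Then $\eta_j(\theta_j)$, evaluated at $(x,w,y_k=i)$, has the sign of $\eta^\circ$ and magnitude at least $\tau$. Also $(2i-1)\{u_k+\sigma g_k(x)\}\ge L\ge|\theta_{jk}(x)|$. So $y_k=i$ has conditional probability at least $1/2$ for either value of $y_j$, and
\[
P(w,y_k=i\mid x)\ge\nu(w\mid x)/2\ge\tau T^g/(2A).
\]
Lemma~\ref{lem:margin} now gives, for $C_1$ large,
\begin{equation}\label{test}
\E\sum_wT^g\big\{1-2b_0\sgn(\eta^\circ)(z_w+iv_k)^T\tx\big\}\le\frac{384A}{\sigma b_0\tau}\le\frac{CA\kappa}\sigma\le\frac\delta4 .
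\end{equation}

\emph{Decoupling.} Condition on $g_l$, $l\ne j,k$. Then $T$ is a fixed function. Apply Lemma~\ref{lem:dec}, with $U=(g_j,g_k)$ and $B=A/\tau^3$, to $\sum_wT$ and to $\sum_ww_lT$ for each $l\ne j,k$. These are at most $12q$ functions in all, and none depends on $v$.

Since $\sum_l\|v_l\|_2\le3$, we may replace $T^g$ by $T(x,w,\zeta)$ and $\tx$ by $\tx+\Sigma U\zeta$ in \eqref{test}, simultaneously for all $v$. We may then drop the term $v_k^T\Sigma U\zeta$, which is at most $C\sqrt{t/r}/\sigma$ in magnitude on the support of $T$, by \eqref{good} and $\|v_k\|_1\le1$. By \eqref{tr}, the total error is at most
\[
Cb_0A\tau^{-3}\sigma^{-1}\sqrt{t/r}\le CA\kappa/\sigma\le\delta/4 .
\]

We can now integrate over $\zeta$ exactly. The measure $T\varphi\,d\zeta$ has mass $\chi\nu$. After normalization, $\sigma\zeta_1$ has mean $\eta^\circ-u_j-i\theta_{jk}(x)$ and $\sigma\zeta_2$ has mean $u^\circ-u_k$. Moreover $z_w^T\Sigma U\zeta=c(w)\sigma\zeta_1+c'(w)\sigma\zeta_2$. We obtain
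\[
m(\chi)\{1-2b_0\sgn(\eta^\circ)F_i(\eta^\circ,u^\circ)\}\le\delta/2,
\]
where
\[
F_i(\eta,u)=\av{z_w(x)-cu_j-c'u_k}_\chi+\av{c}_\chi\,\eta+\av{c'}_\chi\,u+i\,\av{v_k(x)-c\,\theta_{jk}(x)}_\chi .
\]

\emph{Conclusion.} As $m(\chi)\ge\delta$, we have $\sgn(\eta^\circ)F_i(\eta^\circ,u^\circ)\ge1/(4b_0)=4\kappa\tau$. Using both signs of $\eta^\circ$,
\[
2\tau\av{c}_\chi\ge4\kappa\tau+|F_i(0,u^\circ)|
\]
for all three pairs $(i,u^\circ)$. This gives $\av{c}_\chi\ge2\kappa$ and $|F_i(0,u^\circ)|\le12M\tau/\sigma$. The second claim follows because
\begin{align*}
\av{c'}_\chi&=F_0(0,-L-1)-F_0(0,-L-2),\\
\av{v_k(x)-c\,\theta_{jk}(x)}_\chi&=F_1(0,L+1)-F_0(0,-L-1)-(2L+2)\av{c'}_\chi .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pop}]
We work on \eqref{good}.

\emph{Risk of the true parameter.} If $\beta\le b_0$, then $\Ex_j(\theta_j)=0$. Let $\beta>b_0$ and $\eta=\eta_j(\theta_j)$. The divergence in $\Ex_j(\theta_j)$ increases with $\beta$, so it is at most $\log(1+e^{-b_0|\eta|})\le\sech(b_0\eta)$. Hence $\Ex_j(\theta_j)\le\E h(x,g_j(x))$, where
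\[
h(x,\zeta)=\sum_{i=0}^1\sum_{y_{\setminus j}}P(y_{\setminus j}\mid x,y_j=i)\,\sech\big(b_0\{\eta_j(\bar\theta_j)+\sigma\zeta\}\big).
\]
This function does not involve $g_j$, and Lemma~\ref{lem:dec} applies with $B=2b_0^2$. Since $\int\sech=\pi$, with probability at least $1-e^{-t}$,
\[
\Ex_j(\theta_j)\le\frac{\sqrt{2\pi}}{\sigma b_0}+Cb_0^2\kappa^2\tau^4\le\frac3{\sigma b_0}\le\gamma-b_0^{-3}.
\]

\emph{The case $\beta\le\sigma^{-2}$.} Here $b=\beta$ and the usual argument applies (Klivans and Meka, 2017). Let $\Delta=v_k-\theta_{jk}\ne0$ and $a=\Delta/\|\Delta\|_2$. With probability at least $2c_0$, we have $x\in S_a$ and $|g_j(x)|+|g_k(x)|\le L$. For such $x$, both $|\eta_j(\theta_j)|$ and $|\eta_k(\theta_k)|$ are at most $2L$. So given $(x,w)$, each value of $y_k$ has probability at least $e^{-C\beta}$. For one of these values, $|\eta_j(v)-\eta_j(\theta_j)|\ge c_0\|\Delta\|_2/2$. Pinsker's inequality gives
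\[
e^{-C\beta}\min(1,\|\Delta\|_2^2)\le\Ex_j(v)\le2\gamma=2(16\kappa^3\varepsilon)^3 .
\]
Since $\kappa=e^{-C_1\beta}$, this forces $\|\Delta\|_2\le\kappa\varepsilon/4$. Both (a) and (b) follow, with $c_j=1$.

\emph{The case $\beta>\sigma^{-2}$.} Let $\mathcal N$ be a fixed Euclidean $\delta\tau$-net of the $\ell_1$ ball of radius $R=1+6M/\sigma$ in $\R^{p+1}$. By Maurey's sampling argument, each point of this ball is within $R/\sqrt N$ of an average of $N$ points taken from its vertices and the origin. So we can take
\[
\log|\mathcal N|\le\lceil R^2/(\delta\tau)^2\rceil\log(2p+3)\le t/4 .
\]
Apply Lemma~\ref{lem:local} to every pair $(j,k)$, with $a$ ranging over the normalized nonzero elements of $\mathcal N\cup\{\theta_{jk}\}$. All the exceptional events in this proof together have probability at most $Cpq^3e^{-3t/4}\le1/(2pq)$.

For (a), suppose $\theta_{jk}\ne0$ and take $a=\theta_{jk}/\|\theta_{jk}\|_2$. Let $\chi$ and $\chi'$ be the first and second weights. Since $a(x)$ has constant sign on $S_a$,
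\[
|\av{c(w)a(x)}_\chi|=\av{c(w)}_{\chi'}\,\av{|a(x)|}_\chi\ge2\kappa c_0 .
\]
With $v_k=0$, Lemma~\ref{lem:local} gives $\|\theta_{jk}\|_2\le C\tau/(\sigma\kappa)=C\kappa\varepsilon/\sigma<\varepsilon$.

For (b), let $c_j=v_j^T\Sigma g_j/\sigma$, which does not depend on $k$. Since $v\in\K_j$, we have $|c(w)-c_j|\le\|\Sigma g_j\|_\infty/\sigma\le\tau$. Hence $c_j\ge2\kappa-\tau\ge\kappa$. The vector $\Delta=v_k-c_j\theta_{jk}$ has $\|\Delta\|_1\le R$, so some $\Delta'\in\mathcal N$ is within $\delta\tau$ of it. If $\Delta'\ne0$, take $a=\Delta'/\|\Delta'\|_2$ and $\chi=1_{S_a}$. Then
\[
c_0\|\Delta'\|_2\le|\av{\Delta'(x)}_\chi|\le|\av{\Delta(x)}_\chi|+\frac{\sqrt M\delta\tau}{m(\chi)}\le\frac{C\tau}\sigma+L\tau+\sqrt M\tau .
\]
In either case $\|\Delta\|_2\le C\kappa^2\varepsilon/\sigma\le\kappa\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
Write $\eta_j^i(v)=v^TX^i$, and let $Z$ be the supremum for node $j$. The loss is $b$-Lipschitz in $v^TX^i$ and constant at $v=0$. Let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two in the exponent, so for $\lambda>0$
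\[
\E e^{\lambda Z}\le\E\exp\Big(12\lambda b\sqrt s\,\Big\|\frac1n\sum_i\xi_iX^i\Big\|_\infty\Big)\le2(p+1)q\,e^{C\lambda^2b^2s/n}.
\]
The last step uses A1 and the fact that each entry of $X^i$ is bounded in magnitude by the corresponding entry of $\tx^i$. By Chernoff's bound and a union bound over $j$, with the stated probability
\[
Z\le Cb_0\sqrt{s\log(pq)/n}\le Cb_0\kappa^{13}\varepsilon^5\le b_0^{-3}/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose the events of both propositions hold. If $\theta_{jk}=0$, then $\theta_j$ is feasible in the restricted problem, so $D_{jk}\le\Ex_j(\theta_j)+b_0^{-3}/2\le\gamma$. Conversely, if $D_{jk}\le\gamma$, the restricted minimizer $v$ has $\ell_j(v)\le\ell_j(\theta_j)+\gamma$. Then $\Ex_j(v)\le2\gamma$, and (a) gives $\|\theta_{jk}\|_2<\varepsilon$. This proves part 1.

Under the condition of part 2, $\theta_j\in\K_j$. So $\Ex_j(\hat\theta_j)\le\gamma$ and (b) applies. Part 3 follows from part 2. The same argument allows an error of $b_0^{-3}/4$ in each minimization, so the procedure runs in time polynomial in $n$, $p$ and $q$.
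\end{proof}

\section*{Appendix B: Proofs of Theorems \ref{thm:signal}--\ref{thm:threshold}}

We use the following fact twice. If two laws agree conditionally on an event, their total variation distance is at most the larger of the two probabilities of its complement.

\begin{proof}[Proof of Theorem \ref{thm:signal}]
We freeze two nodes together, as in Santhanam and Wainwright (2012). For $l=1,2$, let $\bar\theta$ correspond to the function
\[
-\tfrac14(y_1+y_2)+\tfrac12y_1y_2+\varepsilon y_ly_3 .
\]
For given $g$ and $x$, the two models agree conditionally on $y_1=y_2$. If $\sigma|g_1(x)|\le1/16$ and $y_1\ne y_2$, then changing $y_1$ increases $H$ by at least $1/8$. So for such $x$, $P(y_1\ne y_2\mid x)\le e^{-\beta/8}$.

With probability at least $3/4$ we have $\|g_1\|_2\le2$, and then $P(\sigma|g_1(x)|>1/16)\le2e^{-1/(2048\sigma^2)}$. The two laws of the sample are therefore within $1/4+3ne^{-\beta_*/2048}\le1/2$ in total variation. Hence the two error probabilities sum to at least $1/2$.
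\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
Draw the matching uniformly and condition on $x^1,\dots,x^n$. For a matched pair $(j,k)$, the value $(y_j^i,y_k^i)$ is almost surely determined by the signs of six affine functions of $(g_j,g_k)\in\R^{2r}$, namely the differences between the four values of $H$ on this pair. Since $6n$ hyperplanes cut $\R^{2r}$ into at most $(6n+1)^{2r}$ cells, the column $(y_j^1,\dots,y_j^n)$ takes at most that many values. So three nodes have identical columns.

The posterior law of the matching is invariant under permutations of these three nodes. In any matching, two of them are not matched to each other, and exchanging those two changes the matching. So no matching has posterior probability above $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}, part 1]
Call a pair $j\ne k$ regular unless $j$ and $k$ are nonadjacent and both have degree $d$. A regular pair meets at most $2d+1\le p$ main effects and edges. For almost every $\theta$, the slopes of these affine functions are linearly independent. They then have a common zero, and we let $x^*$ be the one of least norm.

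The function $H(x^*,\cdot)$ does not involve $y_j$ or $y_k$. For almost every $\theta$ it has a unique maximizer $w$ in the other coordinates, because $x^*$ does not depend on the intercepts of their main effects. Also, for almost every $\theta$, the values $H(x,y)$ are distinct for almost every $x$. Fix a $\theta$ with all these properties, let $y^*(x)$ be the ground state, and put
\[
Q(v)=\sum_j\E\Big[\tanh\big(|\eta_j(\theta_j)|/2\big)\,1\{\eta_j(\theta_j)\eta_j(v_j)\le0\}\Big],
\]
with each $\eta_j$ evaluated at $(x,y^*(x))$. Let $\mathcal V$ be the closed set of symmetric arrays whose graphs have maximum degree at most $d$.

\emph{Identification.} We claim that if $v^m\in\mathcal V$, $v^m\to v$, all rows of $v$ are nonzero and $Q(v^m)\to0$, then $\mathrm{dist}(v,\theta)=0$. By Fatou's lemma, $\eta_j(\theta_j)\eta_j(v_j)\ge0$ almost everywhere.

Take a regular pair with its $x^*$ and $w$. Let $u_j=\theta_{jj}+\sum_{l\ne j,k}w_l\theta_{jl}$, define $u_k$ likewise, and let $z=v_{jj}+\sum_{l\ne j,k}w_lv_{jl}$. In a small open ball around $x^*$, the ground state equals $w$ outside $\{j,k\}$. Let $O_i$, $i=0,1$, be the part of this ball where $(2i-1)u_k(x)>|\theta_{jk}(x)|$. On $O_i$ we have $y_k^*=i$.

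The functions $u_j$, $u_k$ and, for an edge, $\theta_{jk}$ vanish at $x^*$ and have independent slopes. So $O_i$ meets the hyperplane $u_j(x)+i\theta_{jk}(x)=0$. An affine function whose product with $u_j+i\theta_{jk}$ is nonnegative on $O_i$ must therefore be a nonnegative multiple of it. Thus
\[
z=c\,u_j,\qquad z+v_{jk}=\tilde c\,(u_j+\theta_{jk}),\qquad c,\tilde c\ge0 ,
\]
and $v_{jk}=(\tilde c-c)u_j+\tilde c\,\theta_{jk}$. The same argument at node $k$ puts $v_{jk}=v_{kj}$ in the span of $u_k$ and $\theta_{jk}$. Hence $\tilde c=c=:c_{jk}$ and $v_{jk}=c_{jk}\theta_{jk}$.

Next, if $(j,k)$ is an edge, then $v^m_{jk}\ne0$ for all large $m$. Otherwise, along a subsequence, $\eta_j(v^m_j)$ equals a single affine function $z^m$ on $O_0\cup O_1$. It is eventually nonzero because $Q(v^m)\to0$. By Fatou's lemma, a limit point of $z^m/\|z^m\|_2$ would be a multiple of both $u_j$ and $u_j+\theta_{jk}$, which is impossible. So the graph of $v^m$ eventually contains $G$, and nodes of degree $d$ have no further neighbors in it. It follows that $v_{jk}=0$ for all nonadjacent pairs, regular or not.

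If $j$ is isolated, then $v_{jj}=c\,\theta_{jj}$. Otherwise each neighbor $k$, with its own $w$, gives
\[
v_{jj}=c_{jk}\theta_{jj}+\sum_{l\sim j,\ l\ne k}w_l(c_{jk}-c_{jl})\theta_{jl}.
\]
Since $\theta_{jj}$ is not in the span of the $\theta_{jl}$, $l\ne j$, the number $c_{jk}$ does not depend on $k$. So $v_j$ is a nonnegative, and hence positive, multiple of $\theta_j$. This proves the claim. By compactness, for all $\rho,\varepsilon>0$,
\begin{equation}\label{sep}
\inf\{Q(v):\ v\in\mathcal V,\ \rho\le\|v_j\|_2\le1\text{ for all }j,\ \mathrm{dist}(v,\theta)\ge\varepsilon\}>0 .
\end{equation}

\emph{Estimation.} Let $R_n(v)=n^{-1}\#\{(i,j):(2y^i_j-1)\eta^i_j(v_j)\le0\}$ and $R=\E R_n$. Consider the arrays $v\in\mathcal V$ with $\max_j\|v_j\|_2=1$ and $R_n(v)\le\min_{\mathcal V}R_n+n^{-1/3}$. Let $\tilde\theta$ be one of them whose value of $\min_j\|v_j\|_2$ is at least half the supremum.

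Given $(x,y_{\setminus j})$, failing to match the sign of $\eta_j(\theta_j)$ raises the error probability by at least $\tanh(\beta|\eta_j(\theta_j)|/2)$. Also $P(y=y^*(x)\mid x)\ge2^{-q}$. Hence
\[
R(v)-R(\theta)\ge2^{-q}Q(v)\qquad\text{for all }\beta\in[1,\infty].
\]
Halfspaces have finite VC dimension, so $\sup_v|R_n(v)-R(v)|\le n^{-1/3}/2$ with probability tending to one, uniformly in $\beta$. On this event the rescaled $\theta$ is among the arrays considered. Therefore
\[
\min_j\|\tilde\theta_j\|_2\ge\frac{\min_j\|\theta_j\|_2}{2\max_j\|\theta_j\|_2},\qquad Q(\tilde\theta)\le2^{q+1}n^{-1/3},
\]
and \eqref{sep} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}, part 2]
Let $G$ have two adjacent nodes $1,2$, each with $d-1$ further leaves, and let any other nodes be isolated. First take $p=2d$, and name the covariates $x_{jl}$, $j=1,2$, $l=0,\dots,d-1$. Give the $l$th leaf of node $j$ the main effect $2x_{jl}$ and the interaction $-2x_{jl}$ with $j$. Put
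\[
\theta_{jj}(x)=\sum_{l=0}^{d-1}x_{jl}\quad(j=1,2),\qquad\theta_{12}(x)=-1-\tfrac23(x_{10}+x_{20}).
\]
Let $f_j=x_{j0}-\sum_{l\ge1}|x_{jl}|$ and $T=\sum_{j,\,l\ge1}|x_{jl}|$. After maximizing $H$ over the other nodes and subtracting a common term, the states $00$, $10$, $01$, $11$ of $(y_1,y_2)$ have values
\[
0,\qquad f_1,\qquad f_2,\qquad\tfrac13(f_1+f_2)-1-\tfrac23T .
\]
We have $\max(0,f_1,f_2)-\frac13(f_1+f_2)\ge\frac13\max_j|f_j|$ and $\|x\|_1\le2\max_j|f_j|+2T$. So every configuration with $y_1=y_2=1$ is below the maximum by at least $1+\|x\|_1/6$. For $p<2d$, set the surplus covariates to zero; the bound still holds.

In a small neighborhood of this array in $\Theta(G)$, $H$ changes by at most $(1+\|x\|_1)/12$. The gap is then still at least $1/2$ for every $x$, so $P(y_1=y_2=1\mid x)\le2^qe^{-\beta/2}$. Two arrays that differ only in $\theta_{12}$ give the same law conditionally on $x$ and $y_1y_2=0$. This proves the total variation bound.

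By Fubini's theorem, any subset of full measure in the neighborhood contains two such arrays with $\theta_{11}\ne0$. They are at positive distance and give the same law at $\beta=\infty$, so no estimator is consistent for both.
\end{proof}

\end{document}
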